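# Tight Error and Communication Bounds for Locally Private Sparse Vector Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse vector aggregation, $n$ clients each hold a $k$-sparse vector in $[-1,1]^d$, and an untrusted server estimates the average in $L_\infty$ norm. Zhou, Wang, Chan, Fanti and Shi studied this task under local differential privacy for inputs at $L_1$ distance at most $L$. They found nearly optimal error at the two extremes, event-level privacy ($L=2$) and user-level privacy ($L=2k$). Their bounds leave a polynomial gap in between, and they asked how much bandwidth event-level privacy needs.

We settle both questions up to absolute constants. For $\epsilon\le1$, $\delta\le1/n$ and $b$ bits per client, the optimal error at failure probability $\beta$ is

$$
\Theta\left(\min\left\{1,\ \left(\sqrt{\frac kb}+\frac{\min\{L,\sqrt{L\log(1/\delta)},\sqrt k\}}{\epsilon}\right)\sqrt{\frac{\log(d/\beta)}n}\right\}\right).
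$$

The upper bound comes from one non-interactive, unbiased mechanism with $O(k)$ client time. The lower bound holds for binary inputs and fully interactive protocols.

## 1 Introduction

Many tasks in federated analytics reduce to averaging vectors held by clients. The dimension $d$ may be the number of URLs or products, while each client touches only $k$ coordinates. Local differential privacy (LDP) asks that the server's view change little when one client changes its input.

**How much of the input is protected.** Event-level LDP hides one coordinate, and user-level LDP hides the whole vector. Zhou et al. [1] introduced a scale between them: *$L$-neighboring* LDP hides any change of $L_1$ norm at most $L$. Their main theorem gives a mechanism with $b$ hash bins, $O(b\log k)$ bits per client, and error

$$
O\left(\left(\sqrt{\frac kb}+\frac{\min\{L,\sqrt{bL\log(b/\delta)}\}}{\epsilon}\right)\sqrt{\frac{\log(d/\beta)}n}\right).
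$$

For user-level privacy, clipping replaces the minimum by $\sqrt{k\log(n/\beta)}$.

Later work removed the $\sqrt{\log n}$ factor at the user level [4, 5], and generic compression [6] can shorten the messages of other mechanisms. To our knowledge, the lower bounds have not caught up. For intermediate $L$, the available bound comes from restricting to $L/2$-sparse inputs and applying the user-level bound of [1]. It scales as $\sqrt L$, whatever the values of $\delta$ and $b$. This leads to the question we answer:

> *What is the optimal error for every neighboring distance and every communication budget, and can interaction reduce it?*

### 1.1 Our Contributions and Results

Logarithms are natural, and $\log(1/0)=\infty$. We work in the range

$$
n,d\ge2,\quad 1\le k\le d,\quad 2\le L\le2k,\quad 0<\epsilon\le1,\quad 0\le\delta\le\frac1n,\quad 0<\beta\le\frac1{10}.
$$

From now on $b$ counts bits, and is a positive integer or $\infty$. Define

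$$
\Delta=\min\left\{L,\sqrt{L\log(1/\delta)},\sqrt k\right\},\qquad
\sigma=\sqrt{\frac kb}+\frac\Delta\epsilon .
$$

Both are at least $1$. As in the main theorem of [1], hash functions are random and known to the server.

**Upper bound: one bit per bin.**

**Theorem 1.** *There is a non-interactive mechanism that is $(\epsilon,\delta)$-LDP for $L$-neighboring inputs, in which each client sends $\lceil k/\sigma^2\rceil\le b$ bits and performs $O(k)$ hash evaluations and real operations. Its estimate is unbiased. With probability at least $1-\beta$, its $L_\infty$ error is $O\big(\sigma\sqrt{\log(d/\beta)/n}\big)$.*

**Lower bound: all parameters, with interaction.** This is our main contribution.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose a fully interactive protocol is $(\epsilon,\delta)$-LDP for $L$-neighboring inputs, and its clients send at most $nb$ bits in total in expectation. If on every input its $L_\infty$ error is at most $\alpha$ with probability at least $1-\beta$, then*

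$$
\alpha\ge c_0\min\left\{1,\ \sigma\sqrt{\frac{\log(d/\beta)}n}\right\}.
$$

*The hypotheses are needed only for binary inputs.*

The zero estimate has error at most $1$, so the two theorems match throughout the parameter range.

| Setting | Error in [1] | Lower bound from [1, 2] | Optimal error | Bits for optimal error |
|---|---|---|---|---|
| Event-level | $1$ | $1$ | $1$ | $k$ |
| General $L$, $\delta=0$ | $\min\{L,\sqrt{k\log n}\}$ | $\sqrt L$ | $\min\{L,\sqrt k\}$ | $\lceil k/L^2\rceil$ |
| $\log\frac1\delta\le L\le k/\log\frac1\delta$ | $\min\{L,\widetilde O((kL)^{1/4})\}$ | $\sqrt L$ | $\sqrt{L\log\frac1\delta}$ | $k/(L\log\frac1\delta)$ |
| User-level | $\sqrt{k\log n}$ | $\sqrt k$ | $\sqrt k$ | $1$ |

**Table 1: Comparison with prior work.** Errors are in units of $\sqrt{\log d/n}$, for constant $\epsilon$ and $\beta$, $d\ge k^2$, and large $n$. The last two columns are proved here and are tight up to constants.

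**Consequences.**

- *Event-level bandwidth.* Optimal event-level error takes $\Theta(\lceil\epsilon^2k\rceil)$ bits per client (Corollary 7). Thus the $\log k$ factor in [1] can be removed, and no further asymptotic saving is possible. This answers their open question.
- *Pure versus approximate privacy.* At $L=\sqrt k$ with unlimited communication, pure privacy has larger error by a factor $\Omega(k^{1/4}/\sqrt{\log(1/\delta)})$. When all inputs are neighbors, approximate privacy is known not to help non-interactive protocols [3].
- *Interaction.* It improves the error by at most a constant factor.
- *Dense vectors.* The factor $\log(d/k)$ in the user-level lower bound of [1] becomes $\log(d/\beta)$, which stays tight at $k=d$.

**Scope.** We do not optimize constants or report experiments. We also do not treat large $\epsilon$, where the rate behaves differently already for $k=1$ [19].

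## 2 Technical Roadmap

This section is informal. The proofs are in Section 4 and the appendices.

### 2.1 Warmup: Reporting a Bin with One Bit

We start from the signed binning of [1], which is a CountSketch [13]. A client hashes its coordinates into $B$ bins and adds them with random signs.

**Strawman: clip and round.** A typical bin has magnitude $\sqrt{k/B}$, so one could clip at that scale and round to a bit. Clipping introduces a bias that does not average out over clients. Raising the threshold until the bias is negligible costs a logarithmic factor.

**Our idea.** Rescale the coordinates to angles $\theta_x$, and send a bit whose mean is proportional to the *sine* of the bin. The sine is bounded and Lipschitz, which gives privacy. Its bias is also explicit. The correlation between the sign of $x$ and the sine of its bin is

$$
\sin\theta_x\prod_{y\ne x}\left(1-\frac{1-\cos\theta_y}{B}\right).
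$$

The client knows this product and can cancel it exactly.

### 2.2 Our Lower Bound

**Privacy extends to larger groups on random inputs.** Consider a channel on strings that hides changes to any $\ell$ symbols, and let $\Lambda=\min\{\ell,\log(1/\delta)\}$. Take a random string whose length is a small multiple of $\ell\Lambda$. Resampling an $O(1/\Lambda)$ fraction of it almost always produces a neighbor.

By reverse hypercontractivity [8], this step connects any two sets of constant measure with probability $e^{-c\Lambda}$, for a small constant $c$. That probability is too large to be absorbed by $\delta$. So the likelihood of a typical output varies by only $O(\epsilon)$ across most strings. A string of length $K$ therefore leaks about $\epsilon^2(1+K/(\ell\Lambda))$ information about its individual symbols. This one expression produces all three terms of $\Delta$.

**From information to error.** We hide a table of slightly more frequent items among background items. An accurate protocol must distinguish the true table from each of $\Omega(d)$ alternatives that differ in one entry. This takes divergence $\Omega(\log(d/\beta))$ on average. Our upper bound on that divergence holds for each fixed table, so what the server learns in early rounds does not help it later.

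### 2.3 Additional Related Work

**Mechanisms.** Unbiased user-level mechanisms with order-optimal variance appear in [4, 5, 9]. In particular, Zhao et al. [5] correct the bias of a single clipped projection exactly and use $O(1)$ bits. Pagh and Thorup [7] analyze CountSketch with Gaussian noise. Minton and Price [14] use the Fourier transform of a bin, and Boufounos [15] studies periodic one-bit quantization.

**Generic compression.** Without a communication limit, Laplace and Gaussian noise give the first two terms of $\Delta$. Compressing these mechanisms by the method of Liu et al. [6] is another route to the rate of Theorem 1 in those regimes. It gives variable-length messages, and its client time is exponential in the message length. Theorem 1 gives fixed-length messages and $O(k)$ time.

**Lower bounds.** For $k=1$, non-interactive bounds appear in [2], and with the dependence on $\beta$ in [3]. Joint privacy and communication constraints are studied in [12], and interactive protocols in [10, 11]. These works treat all pairs of inputs as neighbors. Communication bounds for dense product distributions [11] give the scale $\sqrt{k/(bn)}$, without the dependence on the universe size. Steinke and Ullman [16] prove that a $\sqrt{\log(1/\delta)}$ factor is necessary for marginals in the central model.

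Besides [8], our proof borrows the rectangle property of protocols (see [17]), the use of orthogonality to add up information over coordinates [11], and the change-of-measure argument for bandits [18]. With two columns, our hard distribution is a version of Paninski's paired construction [21].

## 3 Preliminaries and Definitions

### 3.1 Background on Differential Privacy

Distributions $\mu$ and $\nu$ are **$(\epsilon,\delta)$-close** if $\mu(S)\le e^\epsilon\nu(S)+\delta$ and $\nu(S)\le e^\epsilon\mu(S)+\delta$ for all events $S$ [20]. Write $y_+=\max\{y,0\}$. We use three standard facts.

1. The first inequality is equivalent to $\int(d\mu-e^\epsilon d\nu)_+\le\delta$. It holds whenever $\Pr_\mu[\log(d\mu/d\nu)>\epsilon]\le\delta$.
2. Mixtures of close pairs, with common weights, are close.
3. For $\epsilon\le1$, the ends of a chain of at most $t$ close pairs are $(t\epsilon,te^t\delta)$-close.

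### 3.2 Sparse Vector Mean Estimation

Client $i$ holds $v_i\in[-1,1]^d$ with at most $k$ nonzero entries. The target is $\bar v=\frac1n\sum_iv_i$.

In a **fully interactive protocol**, clients write bits on a shared transcript and may speak many times. The public coins and the transcript so far determine who speaks next and when to stop. The protocol stops almost surely. Clients may also use independent private coins.

The server's **view** $Z$ consists of the transcript and the public coins, which include the server's own coins. Its estimate $\hat v$ is a function of $Z$. The view has a density of the form

$$
\prod_{i=1}^n q_i(z,v_i) \tag{1}
$$

with respect to a measure that does not depend on the inputs. Here $q_i(z,v_i)$ is the probability that client $i$'s private coins are consistent with $z$.

A protocol is **$(\epsilon,\delta)$-LDP for $L$-neighboring inputs** if the views are $(\epsilon,\delta)$-close whenever a single $v_i$ is replaced by a valid input $v_i'$ with $\|v_i-v_i'\|_1\le L$. User-level LDP is the case $L=2k$. Event-level LDP requires closeness only when one coordinate changes, and is implied by the case $L=2$.

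## 4 Sparse Vector Mean Estimation

### 4.1 Algorithm

Set

$$
B=\lceil k/\sigma^2\rceil,\qquad R=2\sqrt{k/B},\qquad \kappa=\frac{R}{200\sigma}.
$$

Then $B\le\min\{b,k\}$, $R\ge2$ and $\kappa\le1/100$. For $t\in[-1,1]$, define

$$
c(t)=1-\frac{1-\cos t}{B},\qquad \varphi(t)=\frac{\sin t}{c(t)}.
$$

We have $1/2\le c(t)\le1$ and

$$
\varphi'(t)=\frac{\cos t}{c(t)}+\frac{\sin^2t}{Bc(t)^2}\ge\frac12 .
$$

Since $\varphi(0)=0$, the inverse $\varphi^{-1}:[-1/2,1/2]\to[-1,1]$ exists and is $2$-Lipschitz. It can be evaluated by solving a quadratic equation in $\tan(t/2)$.

> **Algorithm 1.** Each client $i$ has independent, uniformly random public functions $h_i:[d]\to[B]$ and $s_i:[d]\to\{\pm1\}$.
>
> **Client with input $v$ and functions $h,s$:**
> 1. Set $\theta_x=\varphi^{-1}(v_x/R)$ and $\Pi=\prod_xc(\theta_x)$.
> 2. For $j\in[B]$, set $S_j=\sum_{x:h(x)=j}s(x)\theta_x$ and $p_j=\kappa\sin(S_j)/\Pi$.
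> 3. Send independent bits $Y_1,\dots,Y_B\in\{\pm1\}$ with means $p_1,\dots,p_B$.
>
> **Server, on query $x$:** output $\hat v_x=\frac{200\sigma}{n}\sum_i s_i(x)Y_{i,h_i(x)}$.

Only nonzero coordinates need processing, so the client performs $O(k)$ operations. Since $|\theta_x|\le\sqrt{B/k}\,|v_x|$, we have

$$
\|\theta\|_2^2\le B,\qquad \Pi\ge1-\frac{\|\theta\|_2^2}{2B}\ge\frac12,\qquad |p_j|\le2\kappa\le\frac12. \tag{2}
$$

In particular, step 3 is well defined. The next two subsections prove Theorem 1.

### 4.2 Privacy Analysis

Clients act independently, so it suffices to consider one client with two inputs $v,v'$ satisfying $\|v-v'\|_1\le L$. Primes denote quantities computed from $v'$. Put $u=\theta-\theta'$ and $U_j=\sum_{x:h(x)=j}s(x)u_x$. By the Lipschitz bound on $\varphi^{-1}$,

$$
\kappa|u_x|\le\frac{|v_x-v_x'|}{100\sigma}. \tag{3}
$$

The factors of $\Pi$ and $\Pi'$ lie in $[0,1]$, and $|\cos t-\cos t'|\le|t-t'||t+t'|/2$. With (2) and Cauchy–Schwarz, this gives

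$$
|\Pi-\Pi'|\le\frac1B\sum_x|u_x|\frac{|\theta_x+\theta_x'|}2\le\min\left\{\frac{\|u\|_1}B,\frac{\|u\|_2}{\sqrt B}\right\}. \tag{4}
$$

The privacy loss of $(h,s,Y)$ is $W=\sum_jW_j$, where $W_j=\log\frac{1+Y_jp_j}{1+Y_jp_j'}$. By (2),

$$
|W_j|\le2|p_j-p_j'|,\qquad |p_j-p_j'|\le2\kappa|U_j|+4\kappa|\Pi-\Pi'|. \tag{5}
$$

**Lemma 3.** *For every $h,s,Y$, we have $|W|\le\min\{12\kappa\|u\|_1,\ 8\kappa B\}$.*

*Proof.* For the first bound, sum (5) using (4) and $\sum_j|U_j|\le\|u\|_1$. For the second, use $|p_j-p_j'|\le4\kappa$. ∎

**Lemma 4.** *Let $\rho=\kappa\|u\|_2$ and $\delta>0$. On input $v$, with probability at least $1-\delta$,*

$$
W\le54\rho^2+51\rho\sqrt{\log(1/\delta)}.
$$

*Proof.* Fix $h$, and let $a_j=\sum_{x:h(x)=j}u_x^2$. Different bins use disjoint sets of signs, so the $W_j$ are independent.

Given $s$, the mean of $W_j$ is a KL divergence. It is at most the corresponding $\chi^2$ divergence, which is $(p_j-p_j')^2/(1-p_j'^2)$. Since $\mathbf E\,U_j^2=a_j$, (4) and (5) give

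$$
\mathbf E\,W\le\frac43\sum_j\left(8\kappa^2a_j+\frac{32\rho^2}B\right)\le54\rho^2 .
$$

Let $W_j^*$ be an independent copy of $W_j$. By Jensen's inequality, symmetry and convexity,

$$
\mathbf E\,e^{t(W_j-\mathbf EW_j)}\le\mathbf E\cosh\big(t(W_j-W_j^*)\big)\le\mathbf E\cosh(2tW_j).
$$

Now $|W_j|\le4\kappa|U_j|+8\rho/\sqrt B$, and $\cosh(y+y')\le\cosh(2y)\cosh(2y')$. Using $\cosh y\le e^{y^2/2}$ and independence of the signs, the last expectation is at most

$$
\mathbf E\cosh(16t\kappa U_j)\cdot\cosh(32t\rho/\sqrt B)\le\exp\left(128t^2\kappa^2a_j+512t^2\rho^2/B\right).
$$

Multiplying over $j$ gives $\mathbf E\,e^{t(W-\mathbf EW)}\le e^{640t^2\rho^2}$. Hence $\Pr[W-\mathbf EW>y]\le e^{-y^2/(2560\rho^2)}$, and the lemma follows because $51^2>2560$. ∎

We now check the three possible values of $\Delta$, using $\sigma\ge\Delta/\epsilon$.

- If $\Delta=L$, then Lemma 3 and (3) give $|W|\le12L/(100\sigma)\le\epsilon$.
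- If $\Delta=\sqrt k$, then $B=1$ and $\kappa\le\epsilon/100$. Lemma 3 gives $|W|\le\epsilon$.
- If $\Delta=\sqrt{L\log(1/\delta)}$, then $\|v-v'\|_2^2\le2L$ and (3) give $\rho\le\sqrt2\,\epsilon/(100\sqrt{\log(1/\delta)})$. Since $\delta\le1/2$, the bound in Lemma 4 is at most $0.02\epsilon^2+0.73\epsilon\le\epsilon$.

So the mechanism is private in each case, and in the first two it is pure.

### 4.3 Utility Analysis

**Lemma 5.** *For every input $v$ and coordinate $x$, we have $\mathbf E[200\sigma\,s(x)Y_{h(x)}]=v_x$.*

*Proof.* Condition on $h(x)$. Each $y\ne x$ independently contributes $\pm\theta_y$ to that bin with probability $1/(2B)$ each, and contributes $0$ otherwise. Therefore

$$
\mathbf E\left[s(x)e^{\mathrm iS_{h(x)}}\right]=\mathrm i\sin\theta_x\prod_{y\ne x}c(\theta_y)=\mathrm i\,\Pi\,\varphi(\theta_x).
$$

Taking imaginary parts gives $\mathbf E[s(x)Y_{h(x)}]=\kappa\varphi(\theta_x)=\kappa v_x/R=v_x/(200\sigma)$. ∎

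Thus $\hat v_x$ is an unbiased average of $n$ independent variables bounded by $200\sigma$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

$$
\|\hat v-\bar v\|_\infty\le200\sigma\sqrt{2\log(2d/\beta)/n}.
$$

This proves Theorem 1. ∎

**Remark.** Without public coins, a client can send a seed for a pseudorandom function, as in [1]. Lemma 3 holds for any hash functions. Lemmas 4 and 5 concern experiments with $O(k)$ hash queries. Hence $\delta$ grows by at most the distinguishing advantage, and the bias is at most $O(\sigma)$ times that advantage.

## 5 Lower Bound

**Notation.** Let $\Omega$ be finite, and let $P$ be a product distribution with full support on $\Omega^K$. Let $\ell$ be a positive integer. A channel $Q$ on $\Omega^K$ is **$\ell$-private** if $Q(\cdot\mid x)$ and $Q(\cdot\mid x')$ are $(\epsilon,\delta)$-close whenever the Hamming distance satisfies $d_H(x,x')\le\ell$.

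Let $\bar Q=\sum_xP(x)Q(\cdot\mid x)$ and

$$
f_z(x)=\frac{dQ(\cdot\mid x)}{d\bar Q}(z).
$$

Then $f_z\ge0$ and $\mathbf E_Pf_z=1$ for almost every $z$. For a function $F$ on $\Omega^K$ and $S\subseteq[K]$, let $F_S$ be its conditional expectation under $P$ given the coordinates in $S$. We write $f_{z,j}$ for $f_{z,\{j\}}$.

We measure information by a truncated $\chi^2$ divergence. Define

$$
\tau(y)=\min\{y^2,\epsilon^2\},\qquad J_S=\mathbf E\,\tau\big(f_{Z,S}(X_S)-1\big),\qquad J(P,Q)=\sum_{j=1}^KJ_{\{j\}},
$$

where $X\sim P$ and $Z\sim\bar Q$ are drawn *independently*.

**Theorem 6 (Information bound).** *Let $0<\epsilon\le1$ and $\delta\le\min\{\epsilon^2,1/2\}$. For an absolute constant $C$, every $\ell$-private channel satisfies*

$$
J(P,Q)\le C\epsilon^2\left(1+\frac K{\ell\min\{\ell,\log(1/\delta)\}}\right)+8K\delta .
$$

**Proof roadmap.** Appendix A collects the tools, and Appendix B proves Theorem 6. Appendix C derives Theorem 2. There, Theorem 6 bounds $J$ for each client, and the transcript length bounds its sum over clients. The factorization (1) turns these into a bound on the divergence between views.

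We first record the consequence for bandwidth.

**Corollary 7.** *Let $\alpha^*=\frac\Delta\epsilon\sqrt{\log(d/\beta)/n}$. Error $O(\alpha^*)$ is attainable with $\lceil\epsilon^2k/\Delta^2\rceil$ bits per client. Conversely, a protocol with error at most $A\alpha^*<c_0$ has*

$$
b\ge\frac{c_0^2}{A^2}\cdot\frac{\epsilon^2k}{\Delta^2}.
$$

*Up to constants, both statements hold with $\Delta=1$ for event-level LDP, provided $\epsilon\le1/2$ and $\delta\le1/(3n)$.*

*Proof.* The first statement is Theorem 1. For the second, Theorem 2 gives $A\Delta/\epsilon\ge c_0\sqrt{k/b}$.

For event-level LDP, the upper bound is the case $L=2$. Two binary $k$-sparse vectors at distance at most $2$ are joined by at most two single-coordinate changes that preserve sparsity. So an event-level protocol is $(2\epsilon,3\delta)$-LDP for $2$-neighboring binary inputs, and Theorem 2 applies. ∎

# Appendices

## A Additional Preliminaries

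We use the notation of Section 5.

**Theorem 8 (Reverse hypercontractivity [8]).** *Let $X\sim P$. Obtain $X'$ by resampling each coordinate from its marginal, independently with probability $p\in(0,1)$. For all $A,A'\subseteq\Omega^K$,*

$$
\Pr[X\in A,\ X'\in A']\ge\big(P(A)P(A')\big)^{2/p}.
$$

Corollary 1.9 and Theorem 1.14 of [8] give the lower bound $\exp\big(-(a^2+2\sqrt{1-p}\,aa'+a'^2)/(2p)\big)$, where $P(A)=e^{-a^2/2}$ and $P(A')=e^{-a'^2/2}$. The form above follows from $2aa'\le a^2+a'^2$.

**Lemma 9.** *Let $Q$ be $\ell$-private, with $\epsilon\le1$.*

(a) *If $t$ is a positive integer and $d_H(x,x')\le t\ell$, then $\mathbf E_Z(f_Z(x)-e^{t\epsilon}f_Z(x'))_+\le te^t\delta$.*

(b) *For $S\subseteq[K]$, drawing the coordinates outside $S$ from $P$ gives an $\ell$-private channel on $\Omega^S$. It has output law $\bar Q$ and densities $f_{z,S}$.*

(c) *If $|S|\le\ell$, then $\mathbf E_Z(|f_{Z,S}(a)-1|-2\epsilon)_+\le2\delta$ for every $a\in\Omega^S$.*

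*Proof.* Parts (a) and (b) follow from the facts in Section 3.1. In (c), any two inputs of the channel in (b) are neighbors, so its output on $a$ is close to the mixture $\bar Q$. Writing $F=f_{Z,S}(a)$, we get $\mathbf E(F-e^\epsilon)_+\le\delta$ and $\mathbf E(e^{-\epsilon}-F)_+\le\delta$. Now use $e^\epsilon\le1+2\epsilon$ and $e^{-\epsilon}\ge1-2\epsilon$. ∎

**Lemma 10.** *Let $F,g,w$ be functions on $\Omega^K$ such that $\mathbf E_PF=1$ and $F-g-w$ is constant. For disjoint $S_1,\dots,S_N\subseteq[K]$,*

$$
\sum_{i=1}^N\mathbf E_P\,\tau(F_{S_i}-1)\le2\,\mathbf E_Pg^2+4N\epsilon\,\mathbf E_P|w|.
$$

*Proof.* We have $F_S-1=(g_S-\mathbf Eg)+(w_S-\mathbf Ew)$. Also,

$$
\tau(y+y')\le2\tau(y)+2\tau(y')\le2y^2+2\epsilon|y'|. \tag{6}
$$

Because $P$ is a product, the functions $g_{S_i}-\mathbf Eg$ are projections of $g$ onto mutually orthogonal subspaces. Their squared norms sum to at most $\mathbf Eg^2$. Finally, $\mathbf E|w_S-\mathbf Ew|\le2\mathbf E|w|$. ∎

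## B Proof of the Information Bound

Any single set $S$ has $J_S\le\epsilon^2$. The key lemma says that $T$ sets of size $\ell$ together obey the same bound, up to a constant.

**Lemma 11.** *Let $Q$ be $\ell$-private with $\epsilon\le1$. Partition $[K]$ into $T$ possibly empty sets $S_1,\dots,S_T$ of size at most $\ell$. If $\ell\ge60T$ and $\delta\le\epsilon e^{-60T}$, then $\sum_iJ_{S_i}\le205\epsilon^2$.*

*Proof.* Let $X$ and $X^*$ be independent samples from $P$. For $t\in[T]$, obtain $X^{(t)}$ from $X$ by resampling each coordinate with probability $t/(8T)$. The expected number of resampled coordinates is at most $t\ell/8$, so

$$
\Pr[d_H(X,X^{(t)})>t\ell]\le(e/8)^{t\ell}\le e^{-60T}. \tag{7}
$$

**Most outputs nearly satisfy pure privacy.** For fixed $z$, let

$$
\xi_z=\mathbf E\big(f_z(X)-e^{T\epsilon}f_z(X^*)\big)_+
+\sum_{t=1}^T\mathbf E\left[\big(f_z(X)-e^{t\epsilon}f_z(X^{(t)})\big)_+\mathbf 1\{d_H(X,X^{(t)})\le t\ell\}\right].
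$$

Since $K\le T\ell$, Lemma 9(a) applies to every term and gives $\mathbf E\,\xi_Z\le2T^2e^T\delta$. Call $z$ *good* if $\xi_z\le\epsilon e^{-49T}$. By Markov's inequality,

$$
\Pr[Z\text{ is not good}]\le2T^2e^{-10T}\le1/T.
$$

Since $\tau\le\epsilon^2$, outputs that are not good contribute at most $\epsilon^2$ to $\sum_iJ_{S_i}$.

**The likelihood of a good output is concentrated.** Fix a good $z$, write $f=f_z$, and let $M$ be a median of $f$ under $P$. Since $\mathbf Ef=1$, we have $M\le2$. Convexity gives $e^{t\epsilon}-1\le\epsilon(e^t-1)$. So for all $y$ and all $0\le y'\le M$,

$$
y-e^{t\epsilon}y'\ge y-y'-2\epsilon e^t+2\epsilon. \tag{8}
$$

Take $(A,A')$ to be either of the pairs

$$
\big(\{f>M+2\epsilon e^t\},\ \{f\le M\}\big),\qquad \big(\{f\ge M\},\ \{f<M-2\epsilon e^t\}\big).
$$

By (8), $f(x)-e^{t\epsilon}f(x')>2\epsilon$ on $A\times A'$. Theorem 8, the definition of $\xi_z$, and (7) now give

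$$
\big(P(A)P(A')\big)^{16T/t}\le\Pr[X\in A,\ X^{(t)}\in A']\le\frac{\xi_z}{2\epsilon}+e^{-60T}\le e^{-48T}.
$$

In each pair, one set has measure at least $1/2$. Therefore

$$
P\big(|f-M|>2\epsilon e^t\big)\le4e^{-3t}\qquad(t\in[T]).
$$

**Splitting the likelihood.** Let $g$ be $f-M$ clipped to $[-2\epsilon e^T,2\epsilon e^T]$, and let $w=f-M-g$. The tail bound gives

$$
\mathbf Eg^2\le4e^2\epsilon^2+\sum_{t=1}^{T-1}4\epsilon^2e^{2t+2}\cdot4e^{-3t}\le100\epsilon^2 .
$$

To bound $w$, apply (8) with $t=T$ to the first term of $\xi_z$.

- Restricting to $f(X^*)\le M$ gives $\xi_z\ge\frac12\mathbf E(f-M-2\epsilon e^T)_+$.
- Restricting to $f(X)\ge M\ge f(X^*)$ gives $\xi_z\ge\frac12\mathbf E(M-f-2\epsilon e^T)_+$.

Hence $\mathbf E|w|\le4\xi_z\le\epsilon/T$. By Lemma 10, $\sum_i\mathbf E_P\,\tau(f_{S_i}-1)\le204\epsilon^2$ for every good $z$. Adding the contribution of the other outputs proves the lemma. ∎

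**Finalizing the proof of Theorem 6.** Let $|S|\le\ell$. Apply Lemma 10 to $F=f_{z,S}$ and the singletons in $S$, where $g$ is $F-1$ clipped to $[-2\epsilon,2\epsilon]$ and $w=F-1-g$. We have $g^2\le4\tau(F-1)$. By Lemma 9(c), $\mathbf E_Z\mathbf E_P|w|\le2\delta$. So

$$
\sum_{j\in S}J_{\{j\}}\le8J_S+8|S|\delta. \tag{9}
$$

Let $\Lambda=\min\{\ell,\log(1/\delta)\}$ and $T=\max\{1,\lfloor\Lambda/120\rfloor\}$, so that $T\ge\Lambda/240$. Split $[K]$ into $\lceil K/(T\ell)\rceil$ groups, each made of $T$ sets of size at most $\ell$.

Within each group, the sum of the $J_S$ is at most $205\epsilon^2$. For $T=1$ this holds because $\tau\le\epsilon^2$. For $T\ge2$ we have $\ell\ge120T$ and $\delta\le\epsilon\sqrt\delta\le\epsilon e^{-60T}$, so it follows from Lemmas 9(b) and 11. Summing (9) over all the sets,

$$
J(P,Q)\le1640\,\epsilon^2\left(1+\frac{240K}{\ell\Lambda}\right)+8K\delta.\qquad∎
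$$

## C Detailed Lower Bound Proof

We prove Theorem 2. Let $H=\log(d/\beta)$. We use two absolute constants: $c_1>0$, fixed in Section C.4, and $\eta=\min\{10^{-5},c_1^2/160\}$. Until Section C.5, assume

$$
\delta\le\epsilon^2\qquad\text{and}\qquad n\ge C_0H,\quad\text{where }C_0=160/\eta. \tag{10}
$$

Set

$$
\gamma=\min\left\{\eta,\ c_1\sqrt{\max\{1,\eta\sigma^2\}\,H/n}\right\}.
$$

We will show that $\alpha>\gamma/4$, which is a bound of the required form.

### C.1 The Hard Distributions

Let

$$
K=\min\{k,\lfloor d/2\rfloor\},\quad q=\lfloor d/K\rfloor,\quad m=\min\{\lfloor q/2\rfloor,\lfloor\eta/\gamma\rfloor\},\quad r=\lfloor q/m\rfloor.
$$

Then $K\ge k/3$, $m\ge1$, $r\ge2$, $m\gamma\le\eta$ and $d/4\le Kmr\le d$.

Let $\Omega=\{\bot\}\cup([m]\times[r])$, and identify $[K]\times[m]\times[r]$ with a subset of $[d]$. A string $x\in\Omega^K$ encodes the binary vector with a $1$ at $(j,x_j)$ for each $j$ with $x_j\ne\bot$. This vector is $k$-sparse. Strings at Hamming distance at most $\ell=\lfloor L/2\rfloor$ encode $L$-neighbors.

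For a table $u\in[r]^{K\times m}$, define $P_u=\prod_jP_{u,j}$ by

$$
P_{u,j}(s,c)=\frac\eta{mr}+\gamma\,\mathbf 1\{c=u_{j,s}\},\qquad P_{u,j}(\bot)=1-\eta-m\gamma .
$$

This distribution has full support. Moreover,

$$
P_{u,j}(s,u_{j,s})\ge\frac\eta{3m}. \tag{11}
$$

Indeed, $m=\lfloor q/2\rfloor$ implies $r\le3$, and $m=\lfloor\eta/\gamma\rfloor$ implies $\gamma\ge\eta/(2m)$.

Let $\mathsf M_u$ be the law of the view when the clients' strings are independent samples from $P_u$. Two tables are *adjacent* if they differ in exactly one entry. Each table has $N=Km(r-1)\ge d/8$ adjacent tables.

### C.2 Accuracy Forces Large Divergence

**Lemma 12.** *Suppose $\alpha\le\gamma/4$. For a uniform table $u$ and a uniform adjacent table $u'$,*

$$
\mathbf E\,\mathrm{KL}(\mathsf M_u\|\mathsf M_{u'})\ge H/9.
$$

*Proof.* Under $P_u$, each coordinate of an input is Bernoulli with mean at most $2\eta$. By Bernstein's inequality, its empirical mean deviates by at least $\gamma/4$ with probability at most $2\exp(-n\gamma^2/(80\eta))$. By (10) and the choice of $\eta$,

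$$
n\gamma^2\ge\min\{n\eta^2,c_1^2H\}\ge160\eta H.
$$

So this probability is at most $2e^{-2H}\le\beta/d$. With probability at least $1-2\beta$, every coordinate of $\hat v$ is therefore less than $\gamma/2$ from its population mean.

Let $\hat u_{j,s}$ be a column $c$ that maximizes $\hat v_{(j,s,c)}$. We have shown that $\mathsf M_u(\hat u=u)\ge1-2\beta\ge0.8$ for every $u$.

Given $u'$, the table $u$ is uniform among its $N$ adjacent tables. The corresponding events $\{\hat u=u\}$ are disjoint, and each is a decoding error under $\mathsf M_{u'}$. Hence $\mathbf E\,\mathsf M_{u'}(\hat u=u)\le2\beta/N$.

For any event $\mathcal E$, data processing gives $\mathrm{KL}(\mu\|\nu)\ge\mu(\mathcal E)\log(1/\nu(\mathcal E))-\log2$. Put $y=\log(N/(2\beta))\ge\log5$. Taking $\mathcal E=\{\hat u=u\}$ and using Jensen's inequality,

$$
\mathbf E\,\mathrm{KL}(\mathsf M_u\|\mathsf M_{u'})\ge0.8y-\log2\ge y/3.
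$$

Finally, $H\le y+\log16\le3y$. ∎

### C.3 Privacy and Communication Force Small Divergence

Fix $u$. Let $Q_i$ be the channel from client $i$'s string to the whole view, with the other strings drawn from $P_u$. It is $\ell$-private, because mixtures preserve closeness. Under $P_u$ its output law is $\mathsf M_u$. By (1), its densities are

$$
f_z^{(i)}(x)=\frac{q_i(z,x)}{\sum_{x'}P_u(x')q_i(z,x')}. \tag{12}
$$

Write $J^{(i)}=J(P_u,Q_i)$.

**Lemma 13.** *For an absolute constant $C_2$ that does not depend on $c_1$ or $\eta$,*

$$
\frac1{nK}\sum_iJ^{(i)}\le\frac{C_2}{\sigma^2}+8\delta .
$$

*Proof.* Since $K\ge k/3$ and $\ell\ge L/4$, Theorem 6 gives $J^{(i)}/K\le19C\epsilon^2/\Delta^2+8\delta$.

For the communication bound, note that $\tau(y-1)\le4(y\log y-y+1)$ for all $y\ge0$. On $[0,2]$ this follows from Taylor's theorem, since the second derivative of $y\log y$ is at least $1/2$ there. For $y>2$ it follows by monotonicity.

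Let $X_{ij}$ be the $j$-th symbol of client $i$ in an execution with view $Z$. The inequality above gives $J^{(i)}\le4\sum_jI(X_{ij};Z)$. The $X_{ij}$ are independent, so

$$
\sum_iJ^{(i)}\le4I\big((X_{ij})_{i,j};Z\big)\le4nb\log2 .
$$

The last step holds because the public coins are independent of the inputs, and given the coins the transcripts form a prefix-free set.

So the average in the lemma is at most $\min\{9b/k,\ 19C\epsilon^2/\Delta^2\}+8\delta$. To finish, use $\min\{b/k,\epsilon^2/\Delta^2\}\le4/\sigma^2$. ∎

**Lemma 14.** *There is an absolute constant $C_1$, not depending on $c_1$ or $\eta$, such that for every $u$ and a uniform adjacent table $u'$,*

$$
\mathbf E_{u'}\,\mathrm{KL}(\mathsf M_u\|\mathsf M_{u'})\le\frac{C_1n\gamma^2}{\max\{1,\eta\sigma^2\}}+\frac H{30}.
$$

*Proof.* Suppose $u'$ differs from $u$ at $(j,s)$. Put $a=(s,u_{j,s})$ and $a'=(s,u'_{j,s})$. Passing from $P_u$ to $P_{u'}$ moves mass $\gamma$ from $a$ to $a'$ in the $j$-th marginal.

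**The divergence adds over clients.** By (1) and (12),

$$
\frac{d\mathsf M_{u'}}{d\mathsf M_u}(z)=\prod_i\mathbf E_{P_{u'}}f_z^{(i)}=\prod_i\big(1+\gamma D_i(z)\big),\qquad D_i(z)=f^{(i)}_{z,j}(a')-f^{(i)}_{z,j}(a).
$$

Each factor is at least $\min_xP_{u'}(x)/P_u(x)\ge1/(1+r)\ge1/(2d)$. Each $D_i$ has mean zero under $\mathsf M_u$. So with $\psi(y)=y-\log(1+y)$,

$$
\mathrm{KL}(\mathsf M_u\|\mathsf M_{u'})=\sum_i\mathbf E_{Z\sim\mathsf M_u}\,\psi(\gamma D_i(Z)).
$$

**One client's term.** We have $\psi(y)\le y^2$ for $|y|\le1/2$. We also have $\psi(y)\le2|y|\log(2d)$ whenever $1+y\ge1/(2d)$. This holds because $\psi(y)\le|y|$ for $y\ge-1/2$, and $\psi(y)\le\log(2d)$ for the remaining $y$.

Abbreviate $F=f^{(i)}_{Z,j}(a)-1$ and $F'=f^{(i)}_{Z,j}(a')-1$. If $|D_i|\le8\epsilon$, then by (6),

$$
\psi(\gamma D_i)\le64\gamma^2\tau(D_i)\le128\gamma^2\big(\tau(F)+\tau(F')\big).
$$

If $|D_i|>8\epsilon$, then

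$$
|D_i|\le2(|D_i|-4\epsilon)\le2(|F|-2\epsilon)_++2(|F'|-2\epsilon)_+ .
$$

By Lemma 9(c), the right side has expectation at most $8\delta$. Combining the two cases,

$$
\mathbf E_Z\,\psi(\gamma D_i)\le128\gamma^2\,\mathbf E_Z[\tau(F)+\tau(F')]+16\gamma\delta\log(2d).
$$

**Averaging over adjacent tables.** The index $j$ is uniform in $[K]$. Given $j$, the symbol $a$ is uniform over $m$ values, so by (11) its law is pointwise at most $(3/\eta)P_{u,j}$. The symbol $a'$ is uniform over $m(r-1)\ge mr/2$ values, so its law is pointwise at most $(2/\eta)P_{u,j}$. Since also $\tau\le1$,

$$
\mathbf E_{u'}\mathbf E_Z[\tau(F)+\tau(F')]\le\min\left\{2,\frac{5J^{(i)}}{\eta K}\right\}.
$$

Sum over $i$, apply Lemma 13, and use $n\delta\le1$. This gives

$$
\mathbf E_{u'}\,\mathrm{KL}(\mathsf M_u\|\mathsf M_{u'})\le128n\gamma^2\min\left\{2,\frac{5C_2}{\eta\sigma^2}\right\}+\frac{5120\gamma^2}\eta+16\gamma\log(2d).
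$$

We have $\gamma\le\eta\le10^{-5}$ and $H\ge\max\{2,\log(2d)\}$. So the last two terms total at most $H/30$. Take $C_1=128\max\{2,5C_2\}$. ∎

### C.4 Combining the Two Bounds

Choose $c_1=(20C_1)^{-1/2}$. By the definition of $\gamma$, Lemma 14 bounds the average divergence by $H/20+H/30<H/9$. Lemma 12 then rules out $\alpha\le\gamma/4$. Under (10), we conclude that

$$
\alpha\ge c_2\min\{1,\sigma\sqrt{H/n}\},\qquad c_2=\tfrac14\min\{\eta,c_1\sqrt\eta\}. \tag{13}
$$

### C.5 Finalizing the Proof of Theorem 2

It remains to remove the two assumptions in (10).

**Few clients.** Suppose $\delta\le\epsilon^2$ but $n<C_0H$. We show that $\alpha$ is at least an absolute constant.

First let $n\ge C_0\log20$. Starting from $(d',\beta')=(d,\beta)$, raise $\beta'$ continuously to $1/10$, and then lower $d'$ by one at a time to $2$. Along this path, $H'=\log(d'/\beta')$ decreases to $\log20$ with jumps of at most $\log(3/2)$. So at some point $n/(2C_0)\le H'\le n/C_0$.

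Restrict the protocol to $1$-sparse inputs on the first $d'$ coordinates. It satisfies our hypotheses with $k=1$, $L=2$ and failure probability $\beta'$. Now (13) gives $\alpha\ge c_2/\sqrt{2C_0}$.

Next let $n<C_0\log20$. Compare the all-zero input with the input in which one client has a single $1$, in the first coordinate. If $\alpha<1/(2n)$, the event $\hat v_1<1/(2n)$ has probability at least $0.9$ on the first input and at most $0.1$ on the second. Privacy would give $0.9\le0.1e+1/2$, which is false. So $\alpha\ge1/(2n)>1/(2C_0\log20)$.

**Small $\epsilon$.** The theorem is now proved whenever $\delta\le\epsilon^2$. Otherwise $\epsilon<n^{-1/2}$, since $\delta\le1/n$. The protocol is then also private with parameter $\epsilon'=n^{-1/2}$, which satisfies $\delta\le\epsilon'^2$. For $\epsilon'$, the value of $\sigma$ is at least $\sqrt n$. The case already proved gives $\alpha\ge c_0$, which completes the proof of Theorem 2. ∎
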